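\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\err{\mathsf{e}}
\def\dis{\mathsf{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{\LARGE \bf A Worst Case Dichotomy for Direct Coupling Coherent Quantum Observers of a Precessing Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what a direct coupling quantum observer estimates when the plant is a qubit with an arbitrary Hamiltonian. The observer is an observable $n$ mode linear quantum system with a positive definite Hamiltonian and unit static gain. Its time averaged output is compared with the initial value of the plant variable, in the worst case over states with at least $N$ photons. Unless the plant variable is conserved, there are exactly two possibilities. If the coupling has rank one, the observer frequencies are commensurate, and the longitudinal qubit frequency is not an integer combination of them, then the error has exact order $N^{-1/(4n)}$, however large the transverse field. In every other case and for every $N$, the error is at least that of the estimate zero. In particular, no Diophantine condition protects an observer with incommensurate frequencies.
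\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system which is connected to a quantum plant so that one of its variables follows a plant variable; see \cite{MJ12}. In the direct coupling observers introduced by Petersen \cite{P14a}, the plant and the observer form a closed system, and convergence holds for time averages. The paper \cite{P14b} constructs a single mode observer of this kind for a qubit. It takes the plant Hamiltonian to be zero, and the spin component being estimated is then a constant of the motion. This component is also conserved in the extensions to observer networks \cite{P15} and to measured observers \cite{PH17}.

In this paper, the qubit is allowed to precess. The convergence condition of \cite{P14b} survives, since the observer output and the plant variable still have the same time average. However, this average may have little to do with the value which the plant variable had when the observer was connected. We ask when that value is recovered. We answer this question, in the worst case over states with at least $N$ photons, for all observable linear observers with a positive definite Hamiltonian and unit static gain.

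The answer is arithmetic. Suppose that the coupling has rank one and that the plant field has a nonzero component transverse to the estimated spin. Then the error tends to zero as $N\to\infty$ if and only if the longitudinal qubit frequency lies outside the \emph{closure} of the group generated by the $n$ observer frequencies. In that case the error has exact order $N^{-1/(4n)}$ (Theorem \ref{T1}). Otherwise, and for every coupling of higher rank, the spin can be reversed almost completely at arbitrarily high energy, and the error is at least one (Theorem \ref{T2}). Most of the work concerns incommensurate frequencies, where the result has no exceptional parameter values.

The closest general results concern the stability of conserved quantities for all times; see \cite{FLV24,SGF25,BFL26}. The operator norm bounds in \cite{SGF25,BFL26} require the perturbation to be small compared with a spectral gap, and they do not improve with energy. Here the transverse field has arbitrary size, and for incommensurate frequencies there is no gap. For one mode and rank one coupling, our system is the asymmetric quantum Rabi model. The exponent $1/4$ is known for the large eigenvalues of the symmetric model \cite{BZ17}, and the special role of a resonant bias is known from studies of spin expectations \cite{SK17} and level spacings \cite{BNRW23}. We are not aware of an earlier result giving the exponent $1/(4n)$ or the failure for all incommensurate frequencies.

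Several ideas are taken from elsewhere. The comparison of two propagators over one period follows Weinstein \cite{W77}. The displaced frame is standard; e.g., see \cite{IA22}. So is the description of multiphoton resonances by Bessel functions; e.g., see \cite{AJZN07}. We use Young's integral \cite{Y36} to justify such a description over the long times needed here.

\section{Quantum Systems}
We use the conventions of \cite{P14b}. The plant variables are the Pauli operators $x_p=(\sigma_1,\sigma_2,\sigma_3)^T$. The plant Hamiltonian and the variable to be estimated are
\[
\cH_p=r_p^Tx_p,\qquad z_p=C_px_p,
\]
where $r_p\in\R^3$ and $\alpha=C_p^T$ is a unit vector. The \emph{longitudinal frequency} and the \emph{transverse field} are
\[
\epsilon=2\alpha^Tr_p,\qquad \Delta=|r_p-\alpha\alpha^Tr_p|.
\]

The observer has $2n$ self-adjoint variables $x_o$ satisfying $[x_o,x_o^T]=2iJ$, where $J$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Its Hamiltonian, system matrix and scalar output are
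\[
\cH_o=\tfrac12x_o^TR_ox_o,\qquad A_o=2JR_o,\qquad z_o=C_ox_o,
\]
with $R_o>0$. Additive constants in Hamiltonians will be dropped. In normal modes, $\cH_o=\sum_j\omega_ja_j^*a_j$ with $\omega_j>0$, and the eigenvalues of $A_o$ are $\pm i\omega_j$. Let
\[
\Lambda=\omega_1\Z+\dots+\omega_n\Z .
\]
The frequencies are \emph{commensurate} if $\Lambda=\omega_0\Z$ for some $\omega_0>0$. Otherwise two of them have an irrational ratio, and $\Lambda$ is dense in $\R$.

The photon number is $\cN=\sum_ja_j^*a_j$. We write $\Pi_N$ for the spectral projection onto $\cN\ge N$, and put $\Pi_N^\perp=I-\Pi_N$ and $\|\psi\|_r=\|(1+\cN)^r\psi\|$. A vector is \emph{finite} if it lies in the range of some $\Pi_N^\perp$. For $\zeta\in\mathbb{C}^n$, the Weyl operator is $D(\zeta)=\exp\sum_j(\zeta_ja_j^*-\bar\zeta_ja_j)$. Also, $\jb{\ell}=1+|\ell|$, and $c$, $C$ denote positive constants which may change from line to line.

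We will often use van der Corput's lemma \cite[Ch.~VIII]{S93}. If $f$ is real and $|f^{(j)}|\ge A$ on an interval, where either $j\ge2$, or $j=1$ and $f'$ is monotone, then the integral of $e^{if}$ over that interval has modulus at most $C_jA^{-1/j}$.

\section{Direct Coupling Observers and Their Errors}
The plant and the observer are coupled through a matrix $R_c\in\R^{3\times2n}$, giving the total Hamiltonian
\[
\cH_a=\cH_p+x_p^TR_cx_o+\cH_o .
\]
Variables evolve as $z(t)=e^{i\cH_at}ze^{-i\cH_at}$.

\begin{definition}
The observer $(R_o,R_c,C_o)$ is \emph{admissible} if $R_o>0$, the pair $(A_o,R_c)$ is observable, and
\begin{equation}\label{gain}
C_oR_o^{-1}R_c^T=-C_p .
\end{equation}
\end{definition}

Condition (\ref{gain}) is the unit static gain condition. For $R_c=\alpha\beta^T$ it is the condition $C_oR_o^{-1}\beta=-1$ of \cite{P14b}. Observability excludes modes which do not interact with the plant.

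The coupling is bounded relative to $\cN^{1/2}$. Hence $\cH_a$ is self-adjoint on the domain of $\cN$, has discrete spectrum, and satisfies, for large $C_0$,
\begin{equation}\label{form}
c(1+\cN)\le\cH_a+C_0\le C(1+\cN).
\end{equation}
The Heisenberg equation $\dot x_o=A_ox_o+2JR_c^Tx_p$ and (\ref{gain}) give $z_o-z_p=C_oA_o^{-1}\dot x_o$. By (\ref{form}) and conservation of energy,
\begin{equation}\label{track}
\Big\|\frac1T\int_0^T(z_o(t)-z_p(t))\psi\,dt\Big\|\le\frac CT\|\psi\|_{1/2}.
\end{equation}
Thus the convergence condition of \cite{P14b} holds for every $r_p$. By the mean ergodic theorem, the time averages of $z_o$ and $z_p$ both converge on finite energy states to
\[
\bar z=\sum_\lambda P_\lambda z_p(0)P_\lambda,
\]
where the $P_\lambda$ are the eigenprojections of $\cH_a$.

\begin{definition}
The \emph{error} and the \emph{disturbance} above $N$ photons are
\begin{align*}
\err(N)&=\|(\bar z-z_p(0))\Pi_N\|,\\
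\dis(N)&=\sup_{t\ge0}\|(z_p(t)-z_p(0))\Pi_N\|.
\end{align*}
\end{definition}

Thus $\err(N)$ is the largest root mean square error over joint states with at least $N$ photons. Both functions are nonincreasing, and $\err\le\dis\le2$. The estimate zero has error exactly one, since $z_p^2=I$.

\subsection{Test states}
Consider unit vectors $\psi$ such that
\begin{equation}\label{test}
\|(\cH_a-E)\psi\|=O(E^{1/2}),\qquad E\to\infty .
\end{equation}
An example is $\psi=D(\zeta)\phi$, where $\phi$ is a fixed finite unit vector and $E=\sum_j\omega_j|\zeta_j|^2$. The vectors $\psi_t=e^{-i\cH_at}\psi$ satisfy the same bound. If $N\le cE$ with $c$ small, then $\|\Pi_N^\perp\cH_a\Pi_N^\perp\|\le E/2$ and $\|\Pi_N^\perp\cH_a\Pi_N\|=O(E^{1/2})$. Applying $\Pi_N^\perp$ to $(\cH_a-E)\psi_t$ therefore gives $\|\Pi_N^\perp\psi_t\|=O(E^{-1/2})$, uniformly in $t$. Moreover, $\bar z$ commutes with the evolution, so that
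\[
\|(z_p(t)-z_p(0))\psi\|\le\|(\bar z-z_p(0))\psi\|+\|(\bar z-z_p(0))\psi_t\|.
\]
These observations give the tool for all of our lower bounds.

\begin{lemma}\label{L1}
If (\ref{test}) holds and $N\le cE$, then uniformly in $t\ge0$,
\[
\|(z_p(t)-z_p(0))\psi\|\le\min\{\dis(N),2\err(N)\}+O(E^{-1/2}).
\]
\end{lemma}

\subsection{Couplings of rank one}
By (\ref{gain}), $\alpha$ lies in the range of $R_c$. So a coupling of rank one has the form $R_c=\alpha\beta^T$. If $\Delta=0$, then $z_p$ is conserved and $\err=\dis=0$, as in \cite{P14b,P15}.

In general, we rotate the spin axes and the phases of the $a_j$ so that $z_p=\sigma_3$, $\cH_p=\frac\epsilon2\sigma_3+\Delta\sigma_1$ and
\[
\beta^Tx_o=\tfrac12\sum_j\omega_j\gamma_j(a_j+a_j^*),\qquad\gamma_j\ge0 .
\]
Observability means that the $\omega_j$ are distinct and that all $\gamma_j>0$. The polaron transformation $\mathcal{U}=D(\sigma_3\gamma/2)$ commutes with $\sigma_3$, and $\mathcal{U}\cH_a\mathcal{U}^*$ is
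\[
K=K_0+\Delta(\sigma_+W+\sigma_-W^*),\qquad K_0=\cH_o+\tfrac\epsilon2\sigma_3 .
\]
Here $W=D(\gamma)$ and $\sigma_\pm=(\sigma_1\pm i\sigma_2)/2$. Put $\gamma_j(t)=\gamma_je^{i\omega_jt}$, $W(t)=D(\gamma(t))$ and
\[
U_\zeta(t)=D(\zeta)^*e^{iK_0t}e^{-iKt}D(\zeta).
\]
The Weyl relations give $i\dot U_\zeta=V_\zeta U_\zeta$, where
\begin{align*}
V_\zeta(t)&=\Delta\big(v(t)\sigma_+W(t)+\overline{v(t)}\sigma_-W(t)^*\big),\\
v(t)&=e^{i\epsilon t+if_\zeta(t)},\qquad f_\zeta(t)=2\,\mathrm{Im}\,\zeta^\dagger\gamma(t).
\end{align*}
Every real combination of sinusoids of frequencies $\omega_j$ equals $f_\zeta$ for some $\zeta$. For a fixed finite unit vector $\phi$, the states $\psi=\mathcal{U}^*D(\zeta)\phi$ satisfy (\ref{test}) with $E=\sum_j\omega_j|\zeta_j|^2$, and
\begin{equation}\label{comm}
\|(z_p(t)-z_p(0))\psi\|=\|[\sigma_3,U_\zeta(t)]\phi\|.
\end{equation}

\section{Observers Which Recover the Initial Value}
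In this section, $R_c$ has rank one, $\Delta>0$, $\Lambda=\omega_0\Z$ and $\epsilon\notin\Lambda$. Let $t_*=2\pi/\omega_0$. Then
\begin{equation}\label{sine}
\sin(t_*K_0)=\sin(\epsilon t_*/2)\,\sigma_3,\qquad\sin(\epsilon t_*/2)\ne0 .
\end{equation}
We will show that the conserved quantity $\sin(t_*K)$ is close to $\sin(t_*K_0)$ at high energy.

The numbers $\pm i\omega_j$ are distinct and nonzero, so a Vandermonde determinant gives
\[
\max_{1\le j\le2n}|f_\zeta^{(j)}(t)|\ge c|\zeta| .
\]
Also, $f_\zeta$ is a trigonometric polynomial of bounded degree with coefficients $O(|\zeta|)$. Hence $[-t_*,t_*]$ splits into a bounded number of intervals, on each of which $f_\zeta'$ is monotone and one of the first $2n$ derivatives has modulus at least $c|\zeta|/2$. By van der Corput's lemma,
\[
\Big|\int_0^te^{if_\zeta(s)}ds\Big|\le C|\zeta|^{-1/(2n)},\qquad|t|\le t_* .
\]
The coherent states $|\zeta\rangle=D(\zeta)|0\rangle$ satisfy
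\[
\langle\zeta'|W(s)|\zeta\rangle=\langle\zeta'|\zeta\rangle e^{-|\gamma|^2/2}e^{(\zeta'-\zeta)^\dagger\gamma(s)}e^{if_\zeta(s)},
\]
where $|\langle\zeta'|\zeta\rangle|=e^{-|\zeta'-\zeta|^2/2}$. The formula for $W(s)^*$ follows by changing the sign of $\gamma$. Let $S(t)=\int_0^tV_0(s)ds$. An integration by parts gives, for $|t|\le t_*$,
\[
\|\langle\zeta'|S(t)|\zeta\rangle\|\le Ce^{-|\zeta'-\zeta|^2/4}|\zeta|^{-1/(2n)}.
\]
Now $\pi^{-n}\int|\zeta\rangle\langle\zeta|d\zeta=I$, convolution with a Gaussian is bounded on $L^2$, and
\[
\pi^{-n}\int|\zeta|^{-1/n}|\zeta\rangle\langle\zeta|\,d\zeta=\frac{\Gamma(\cN+n-\frac1{2n})}{\Gamma(\cN+n)} .
\]
Therefore
\begin{equation}\label{Sbound}
\|S(t)\psi\|\le C\|\psi\|_{-1/(4n)},\qquad|t|\le t_* .
\end{equation}

Integrating $\dot U_0^*=iU_0^*\dot S$ by parts, we obtain
\[
U_0(t)^*-I=iU_0(t)^*S(t)+\int_0^tU_0^*V_0S\,ds .
\]
Since $\|V_0\|=\Delta$ and $K_0$ commutes with $\cN$, the operators $e^{\pm iKt_*}-e^{\pm iK_0t_*}$ obey a bound of the form (\ref{Sbound}). By (\ref{sine}), so does
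\[
F=\sigma_3-\sin(t_*K)/\sin(\epsilon t_*/2).
\]
Inequality (\ref{form}) also holds for $K$, and $x\mapsto-x^{-1/(2n)}$ is operator monotone. So $\|\psi\|_{-1/(4n)}$ is equivalent to the norm $\|(K+C_0)^{-1/(4n)}\psi\|$, which is preserved by $e^{-iKt}$. Furthermore,
\[
e^{iKt}\sigma_3e^{-iKt}-\sigma_3=e^{iKt}Fe^{-iKt}-F .
\]
We conjugate by $\mathcal{U}$ and use the corresponding equivalence of norms for $\cH_a$. The result is
\begin{equation}\label{upper}
\sup_t\|(z_p(t)-z_p(0))\psi\|\le C\|\psi\|_{-1/(4n)} .
\end{equation}

For a matching lower bound, choose $\zeta_0\ne0$ such that the derivatives of $f_{\zeta_0}$ of orders $1,\dots,2n-1$ vanish at $t=0$. This imposes $2n-1$ linear conditions on $2n$ real unknowns. Let $\zeta=A\zeta_0$ and $t=cA^{-1/(2n)}$. For small $c$ and large $A$, we have $|v(s)-v(0)|\le\frac12$ on $[0,t]$. Let $\phi$ be the vacuum with $\sigma_3=-1$. The Dyson series gives
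\[
U_\zeta(t)\phi=\phi-i\Delta\Big(\int_0^tv(s)ds\Big)\sigma_+W\phi+O(t^2).
\]
Hence (\ref{comm}) is at least $\Delta t-O(t^2)$. Taking $A=C\sqrt N$ in Lemma \ref{L1}, we find $\err(N)\ge cN^{-1/(4n)}$ for large $N$. Monotonicity extends this to all $N\ge1$, which proves the first main result.

\begin{theorem}\label{T1}
Consider an admissible $n$ mode observer with commensurate frequencies and a coupling of rank one. If $\Delta>0$ and $\epsilon\notin\Lambda$, then (\ref{upper}) holds for every $\psi$, and there are $c,C>0$ such that for all $N\ge1$,
\[
cN^{-1/(4n)}\le\err(N)\le\dis(N)\le CN^{-1/(4n)} .
\]
\end{theorem}

\begin{remark}
By (\ref{upper}), the mean square error of $\bar z$ in a mixed state $\varrho$ is at most $C\,\mathrm{tr}\,\varrho(1+\cN)^{-1/(2n)}$. It therefore tends to zero if the observer starts in a thermal state whose temperature tends to infinity. The averaging time guaranteed by (\ref{track}) grows with the energy.
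\end{remark}

\section{Failure of the Remaining Observers}
We next show that in all remaining cases,
\begin{equation}\label{fail}
\dis(N)=2\quad\text{and}\quad\err(N)\ge1\quad\text{for every }N.
\end{equation}
By Lemma \ref{L1}, it is enough to find test states on which the spin is almost completely reversed.

\subsection{Couplings of rank at least two}
We have $D(\zeta)^*x_oD(\zeta)=x_o+\hat\zeta$, where $\zeta\mapsto\hat\zeta\in\R^{2n}$ is a real linear bijection. If $\mathrm{rank}\,R_c\ge2$, choose $\zeta$ so that $b=R_c\hat\zeta$ is a unit vector orthogonal to $\alpha$. The propagator $D(A\zeta)^*e^{i\cH_ot}e^{-i\cH_at}D(A\zeta)$ is generated by
\[
Ax_p^TR_ce^{A_ot}\hat\zeta+x_p^T(r_p+R_ce^{A_ot}x_o).
\]
By Duhamel's formula, at $t=\pi/(2A)$ it maps a fixed finite unit vector $\phi$ to $-ib^Tx_p\phi+O(1/A)$. The unitary $b^Tx_p$ anticommutes with $z_p$. Thus $\|(z_p(t)-z_p(0))D(A\zeta)\phi\|\to2$ as $A\to\infty$, and (\ref{fail}) follows.

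\subsection{A criterion for reversal}
From now on, $R_c$ has rank one and $\Delta>0$. We reduce (\ref{fail}) to a property of the scalar function $v$. For a path $Y$, let $[Y]_p$ be the supremum of $(\sum_j\|Y(s_{j+1})-Y(s_j)\|^p)^{1/p}$ over all partitions of its interval. For $1\le p<2$, Young's inequality \cite{Y36} states that the indefinite integral of a vector path $f$ against a scalar path $X$ satisfies
\begin{equation}\label{young}
\Big[\int f\,dX\Big]_p\le C_p\big(\sup\|f\|+[f]_p\big)[X]_p .
\end{equation}

Consider a sequence $L\to\infty$, with corresponding amplitudes $|\zeta|\to\infty$ and times $0<T\le L^2$. For $\ell\in\Z^n$, put
\[
X_\ell(s)=\int_0^{sT}v(t)e^{i\ell\cdot\omega t}dt,\qquad0\le s\le\log L .
\]
Suppose that $X_\ell=Z_\ell+Y_\ell$, where, with constants independent of $L$ and $\ell$:
\begin{itemize}
\item[(a)] $Z_\ell$ has Lipschitz constant at most $C\jb\ell$;
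\item[(b)] $Z_\ell(s)\to\kappa_\ell s$ for all $\ell$ and $s$, and some $\kappa_\ell\ne0$;
\item[(c)] $[Y_\ell]_2\le CL^{-c}\jb\ell^{n+1}$.
\end{itemize}

\emph{The limiting equation.}
The $j$-fold commutator of the number operator of a mode with $W$ is $W$ times a polynomial of degree $j$ in the observer variables. Hence the entries of $W$ in the number basis satisfy
\begin{equation}\label{entries}
|W_{\mu\mu'}|\le C_j\jb{\mu'}^{j/2}\jb{\mu-\mu'}^{-j},\qquad j\ge0,
\end{equation}
and so do those of $W^*$. Let $W_\ell$ retain the entries with $\mu-\mu'=\ell$, so that $W(t)=\sum_\ell W_\ell e^{i\ell\cdot\omega t}$. Put $B_\ell=\Delta\sigma_+W_\ell$. By (\ref{entries}), for each $r\ge0$ there is an $r'$ such that
\begin{equation}\label{smooth}
\sum_\ell\jb\ell^{n+1}\big(\|B_\ell\phi\|_r+\|B_\ell^*\phi\|_r\big)\le C_r\|\phi\|_{r'} .
\end{equation}
For finite $\phi$, the operator $G(s)=U_\zeta(sT)^*$ satisfies
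\begin{equation}\label{dG}
dG\phi=i\sum_\ell\big(GB_\ell\phi\,dX_\ell+GB_\ell^*\phi\,d\overline{X}_\ell\big).
\end{equation}

We have $[Y_\ell]_1\le CL^3\jb\ell$. Interpolating with (c) by H\"older's inequality, we find $p<2$ and $\delta>0$ such that
\[
[Y_\ell]_p\le CL^{-2\delta}\jb\ell^{n+1}.
\]
Consider an interval of length at most $L^{-\delta}$. On it, $[X_\ell]_p\le CL^{-\delta}\jb\ell^{n+1}$. Let $w_r$ be the supremum of $[G\phi]_p$ on this interval over finite $\phi$ with $\|\phi\|_r\le1$. Then $w_0\le\Delta L^2$, and (\ref{young}), (\ref{smooth}), (\ref{dG}) give
\[
w_{r'}\le C_rL^{-\delta}(1+w_r).
\]
A fixed number of iterations yields an $r$ such that $w_r\le1$ for all large $L$.

Now apply (\ref{young}) on each of $O(L^\delta\log L)$ such intervals. The total contribution of the $Y_\ell$ to the integral of (\ref{dG}) is $O(L^{-\delta}\log L)$. By (a), for every finite $\phi$ the path $G\phi$ is therefore within $o(1)$ of a path with bounded Lipschitz constant. This applies also to $GB_\ell\phi$ and $GB_\ell^*\phi$. The convergence in (b) is locally uniform by (a), so integration by parts allows us to replace $dZ_\ell$ by $\kappa_\ell ds$. The sum over $\ell$ is dominated using (\ref{smooth}). Thus, locally uniformly in $s$,
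\begin{equation}\label{limit}
G(s)\phi=\phi+i\int_0^sG(s')K_\infty\phi\,ds'+o(1),
\end{equation}
where $K_\infty=\sum_\ell(\kappa_\ell B_\ell+\bar\kappa_\ell B_\ell^*)$.

\emph{An approximate eigenvector.}
The operator $K_\infty$ is symmetric on finite vectors and anticommutes with $\sigma_3$. Every $W_\ell$ is nonzero, since the first row and column of a one mode Weyl operator with nonzero argument have no zero entries. So $K_\infty\ne0$. Hence
\[
\lambda(m)=\|\Pi_m^\perp K_\infty\Pi_m^\perp\|
\]
is eventually positive. It is nondecreasing, and it is polynomially bounded because $|\kappa_\ell|\le C\jb\ell$.

Fix $0<\eta<1$. If $\eta'>0$ is small enough, polynomial growth implies that there are arbitrarily large $m$ with
\[
\lambda(m')\le(1+\eta^2)\lambda(m),\qquad m'=(1+\eta')m .
\]
By (\ref{entries}) with $j$ large, the Hilbert--Schmidt norm of $\Pi_{m'}K_\infty\Pi_m^\perp$ tends to zero as $m\to\infty$. Fix a sufficiently large such $m$. The spectrum of $\Pi_m^\perp K_\infty\Pi_m^\perp$ is symmetric, so it has a unit eigenvector $\phi$ with eigenvalue $\lambda=\lambda(m)$. Then
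\[
\|(K_\infty-\lambda)\phi\|^2=\|K_\infty\phi\|^2-\lambda^2\le4\eta^2\lambda^2 .
\]
The vector $\sigma_3\phi$ is orthogonal to $\phi$ and satisfies the same bound with eigenvalue $-\lambda$.

At $s=\pi/(2\lambda)$ and for large $L$, (\ref{limit}) and Gronwall's inequality give $G\phi=i\phi+O(\eta)$ and $G\sigma_3\phi=-i\sigma_3\phi+O(\eta)$, with absolute constants. Put $\phi_\pm=(\phi\pm\sigma_3\phi)/\sqrt2$. These are unit vectors with $\sigma_3=\pm1$, and
\[
U_\zeta(sT)\phi_-=-i\phi_++O(\eta).
\]
We apply (\ref{comm}) and Lemma \ref{L1}, let $L\to\infty$, and then let $\eta\to0$. This proves the criterion.

\begin{lemma}\label{L2}
If $R_c$ has rank one, $\Delta>0$, and (a)--(c) hold along some sequence, then (\ref{fail}) holds.
\end{lemma}

\subsection{Random phases}
We will verify (c) by choosing the phases of $\zeta$ at random. Let $F(\theta)=\sum_mF_me^{-im\cdot\theta}$ be a bounded function on $(\R/2\pi\Z)^n$ with $\sum|F_m|^2\le1$, and let $\theta$ be uniformly distributed. For $\nu\in\R$ and $T'=T\log L$, put
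\begin{align*}
Y(t)&=\int_0^tF(\theta+\omega t')e^{i\nu t'}dt',\qquad0\le t\le T',\\
\Sigma&=\sum_m|F_m|^2\min\{T',|\nu-m\cdot\omega|^{-1}\}.
\end{align*}
Let $y_j^2$ be the sum of the squared moduli of the increments of $Y$ over the dyadic intervals of length $\tau=2^{-j}T'$. By Parseval's identity,
\begin{align*}
\E y_j^2&\le\frac{T'}\tau\sum_m|F_m|^2\min\Big\{\tau,\frac2{|\nu-m\cdot\omega|}\Big\}^2\\
&\le T'\min\{2\Sigma,\tau\}.
\end{align*}
Up to a null set, every interval is a disjoint union of dyadic intervals with at most two of each length. Minkowski's inequality then gives $[Y]_2\le2\sum_jy_j$. We use the bound $2T'\Sigma$ for $j\le C\log L$ and the bound $T'\tau$ for the remaining $j$, and obtain
\begin{equation}\label{random}
\E[Y]_2^2\le C(\log L)^2T'\Sigma+CL^{-2}.
\end{equation}

Suppose that $\E[Y_\ell]_2^2\le CL^{-c}$ uniformly in $\ell$, for some distribution of $\theta$. Markov's inequality, applied to $\sum_\ell\jb\ell^{-n-1}[Y_\ell]_2$, then shows that (c) holds with a smaller exponent and with probability tending to one. Below, $\nu$ always denotes $\epsilon+\ell\cdot\omega$.

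We also use the Bessel expansion $e^{-iA\sin\vartheta}=\sum_mJ_m(A)e^{-im\vartheta}$ and the classical asymptotics \cite{Wat44}
\[
\sqrt AJ_0(A)=\sqrt{2/\pi}\cos(A-\tfrac\pi4)+o(1),\quad J_k(k)\sim ck^{-1/3}.
\]
For $A\ge1$, van der Corput's lemma gives $|J_m(A)|\le CA^{-1/3}$ and, after an integration by parts, $|J_m(A)|\le C\jb mA^{-1/2}$.

\subsection{A resonant plant}
Suppose that $\epsilon\in\Lambda$. Take $L^2\in\frac\pi4+2\pi\Z$, $T=L$ and $f_\zeta(t)=-L^2\sin(\theta_1+\omega_1t)$. Let $Z_\ell$ be the contribution to $X_\ell$ of a Bessel term whose index $m$ is nearest to $\nu/\omega_1$. Since $|m|\le C\jb\ell$, condition (a) holds. The other terms have $\Sigma\le CL^{-4/3}\log L$, so (\ref{random}) gives (c) for a suitable $\theta_1$. Along a diagonal subsequence, $Z_\ell(s)\to\kappa_\ell s$, where $\kappa_\ell=0$ unless $\nu=m\omega_1$. There is an $\ell$ with $\nu=0$, and for it $\kappa_\ell=\sqrt{2/\pi}$. Thus (b) holds, and Lemma \ref{L2} gives (\ref{fail}).

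\subsection{Incommensurate frequencies}
After relabeling the modes and rescaling time, we may assume that $\omega_1=\pi$ and $\omega_2=\pi\xi$, with $\xi$ irrational. Only these two modes will be displaced. We identify $\Z^2$ with the first two coordinates of $\Z^n$, and ignore the other coordinates of $\theta$.

A \emph{denominator} will mean the denominator of a continued fraction convergent of $\xi$. If $p'/q'$ is a convergent and $q$ is the next denominator, then \cite{K64}
\begin{equation}\label{cf}
|q'\xi-p'|\le\frac1q,\qquad\mathrm{dist}(j\xi,\Z)\ge\frac1{2q}\quad(0<|j|<q).
\end{equation}
Also, any $q$ consecutive multiples of $\xi$ are $2/q$-dense modulo one. So whenever $q=o(L^3)$, we can choose $k\in\Z^2$ with
\begin{equation}\label{kchoice}
|\epsilon-k\cdot\omega|\le C/q,\qquad k/L^3\to(-\xi,1).
\end{equation}
We take $\zeta$ such that
\[
v(t)=e^{i\epsilon t}u(\theta+\omega t),\qquad u(\theta)=e^{-ik_1\sin\theta_1-ik_2\sin\theta_2}.
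\]
The Fourier coefficients $u_m=J_{m_1}(k_1)J_{m_2}(k_2)$ satisfy $|u_m|\le CL^{-2}$ and $|u_k|\ge cL^{-2}$.

\emph{Bounds on Fourier coefficients.}
For $m\in\Z$ and $j=1,2$, put $d=\big||m|-|k_j|\big|$ and
\[
h_j^M(m)=\big[(L^3+d)(M+d)\big]^{-1/4}.
\]
Let $I$ be an interval of length at most $2\pi$. We claim that
\begin{equation}\label{vdc}
\Big|\int_Ie^{i(m\vartheta-k_j\sin\vartheta)}d\vartheta\Big|\le Ch_j^M(m),\qquad M=L^3\rho^2,
\end{equation}
if either $\rho=1/L$, or $1/L\le\rho\le1$ and $\mathrm{dist}(I,\pi\Z)\ge\rho$.

For $|m|\ge2|k_j|$, the first derivative test gives $C/d$, which suffices. Otherwise, let $r=\max\{\rho,(d/|k_j|)^{1/2}\}$. By the second derivative test, the part of $I$ at distance at least $r$ from $\pi\Z$ contributes at most $C(L^3r)^{-1/2}\le Ch_j^M(m)$. If $r=\rho$, the rest is empty unless $\rho=1/L$, and then its length is $O(1/L)=O(h_j^L(m))$. If $r>\rho$, the derivative of the phase on the rest has modulus at least $d/2$. This gives $C/d\le Ch_j^M(m)$, since $d\ge cM\ge cL$. The claim follows.

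Next, let $Q$ be a large denominator with $L\le M\le Q\le L^3$. Suppose that $F$ is as in (\ref{random}) and
\begin{equation}\label{major}
|F_m|\le C\big(h_1^M(m_1)h_2^L(m_2)+h_1^L(m_1)h_2^M(m_2)\big).
\end{equation}
Consider the $m\in\Z^2$ for which $m\cdot\omega$ lies in a given interval of length $1/Q$. By (\ref{cf}), any two of them differ by at least $Q$ in the second coordinate, and hence by at least $cQ$ in the first. The sum of $h_j^M(m_j)^4$ over these $m$ is thus at most $CL^{-3}M^{-1}\log L$, and the same holds with $L$ in place of $M$. By the Cauchy--Schwarz inequality, the corresponding sum of $|F_m|^2$ is at most $CL^{-3}(LM)^{-1/2}\log L$. We add over intervals within distance $L^6$ of $\nu$. The other frequencies contribute at most $L^{-6}$ to $\Sigma$. Hence, uniformly in $\nu$,
\begin{equation}\label{Sigma}
\Sigma\le C(T'+Q)L^{-4}(L/M)^{1/2}(\log L)^2 .
\end{equation}

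\emph{Selection of a scale.}
Suppose that $L$ may be chosen in a sequence of intervals whose logarithmic lengths tend to infinity. Let $r_1,r_2,\dots$ be nonnegative sequences which do not depend on this choice. Along a subsequence, we can arrange that each $r_jL$ tends to $0$ or $\infty$. Indeed, the values of $L$ with $|\log(r_jL)|\le j_0$ for some $j\le j_0$ have logarithmic measure at most $2j_0^2$. We avoid these values, let $j_0\to\infty$ slowly, and take a diagonal subsequence.

We now distinguish two cases, according to the growth of consecutive denominators $q'<q$.

\emph{Case 1: $q\le q'^{\,5/2}$ for all but finitely many pairs.}
Given a large denominator $Q$, let $q$ be the first denominator exceeding $Q^{1.1}$. Then $q\le Q^{2.75}$, so along a subsequence $\log q/\log Q\to b\in[1.1,2.75]$. Fix $a$ with
\[
\max\{1/2,b/3\}<a<\min\{1,b/2\}.
\]
Take $L\in[Q^a,Q^a\log Q]$, $T=L^2$ and $M=Q/10$. For some $c>0$, we have
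\[
L^{1+c}\le M<Q\le L^{2-c},\qquad L^{2+c}\le q\le L^{3-c}.
\]
The numbers
\[
r_\ell^\pm=\min_{m\in\Z^2,\ |m|_\infty\le M}|\nu\mp\epsilon-m\cdot\omega|
\]
do not depend on $L$. Applying the selection to their square roots, we arrange that each $r_\ell^\pm T$ tends to $0$ or $\infty$. We then choose $k$ as in (\ref{kchoice}).

Consider the four disjoint boxes in $\Z^2$ with centers $(\pm k_1,\pm k_2)$ and half side $M$. In each, select an $m$ which minimizes $|\nu-m\cdot\omega|$. Let $Z_\ell(s)$ be the sum of the four selected terms
\begin{equation}\label{term}
Tu_me^{-im\cdot\theta}\int_0^se^{i(\nu-m\cdot\omega)Ts'}ds' .
\end{equation}
Then (a) holds. The frequencies $m\cdot\omega$ within one box are $1/Q$-separated, so the unselected terms in the boxes contribute $O(L^{-4}Q\log L)$ to $\Sigma$. The terms outside the boxes satisfy (\ref{major}), by (\ref{vdc}) with $\rho=1/L$. Hence (\ref{Sigma}) gives $T'\Sigma\le CL^{-c/2}(\log L)^4$, and (c) holds with probability tending to one.

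For $\ell=0$, the index selected in the box at $k$ is $k$ itself, since $q/Q\to\infty$. Let $m\ne k$ be the index selected in the box at $-k$. With probability at least one half,
\begin{equation}\label{nocancel}
|u_ke^{-ik\cdot\theta}+u_me^{-im\cdot\theta}|\ge|u_k|\ge cL^{-2}.
\end{equation}
Choose $\theta$ so that both (c) and (\ref{nocancel}) hold.

Fix $\ell$. In the boxes at $\pm(k_1,-k_2)$ we have $|m\cdot\omega|\ge cL^3$, so (\ref{term}) tends to zero. In the boxes at $\pm k$ we have $|\nu-m\cdot\omega|T=r_\ell^\pm T+o(1)$. So along a subsequence, (\ref{term}) tends to a linear function of $s$, which is zero if $r_\ell^\pm T\to\infty$. Since $r_0^+=0$, (\ref{nocancel}) gives $\kappa_0\ne0$ whichever limit $r_0^-T$ has. Thus (b) holds along a diagonal subsequence.

\emph{Case 2: $q>q'^{\,5/2}$ for infinitely many pairs.}
Along these pairs, take $L\in[q^{20/41},q^{20/41}\log q]$. Then
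\[
q=L^{2.05+o(1)},\qquad q'\le L^{0.82}.
\]
Put $T=q'L$ and $\rho=L^{-0.9}$. This time let
\[
r_\ell^\pm=\mathrm{dist}\big(2q'(\nu\mp\epsilon),2\pi\Z\big).
\]
Select $L$ so that each $r_\ell^\pm L$ tends to $0$ or $\infty$, and choose $k$ as in (\ref{kchoice}).

Let $\chi$ be the indicator of the $\rho$-neighborhood of $\pi\Z$. Write $u=u^0+u^1$ with $u^0=u\chi(\theta_1)\chi(\theta_2)$. Since
\[
u^1=u\,(1-\chi(\theta_1))+u\,\chi(\theta_1)(1-\chi(\theta_2)),
\]
(\ref{vdc}) shows that $u^1$ satisfies (\ref{major}) with $M=L^{1.2}$. By (\ref{random}) and (\ref{Sigma}) with $Q=q$, its contribution $Y$ to $X_\ell$ has
\[
\E[Y]_2^2\le q'L^{-1.05+o(1)} .
\]
We condition on the set of phases
\[
\theta=(-\pi t_0,\ \tau-\pi\xi t_0),\quad|\tau|\le L^{-1.01},\quad\tfrac{q'}4\le t_0\le\tfrac{q'}2 .
\]
This parametrization is injective by the second inequality in (\ref{cf}), applied to $q'$. So the set has measure $cq'L^{-1.01}$, and the conditional expectation of $[Y]_2^2$ is at most $L^{-0.04+o(1)}$. We fix a $\theta$ in this set for which the contributions of $u^1$ satisfy (c).

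It remains to treat $u^0$. The orbit $\theta+\omega t$ meets its support only when $t-t_0$ is within $O(\rho)$ of an integer $l$ with $\mathrm{dist}(l\xi,\Z)=O(\rho)$. For $|l|\le2T'$, (\ref{cf}) gives $|l\xi-lp'/q'|=o(1/L)$. Since $\rho q'\to0$, the integer $l$ must be a multiple of $q'$. Thus the orbit makes one pass in each interval $[jq',(j+1)q']$, near the time $t_j=t_0+jq'$. At $t=t_j+y$, its position is
\[
\pi j(q',p')+(\pi y,\ \tau_j+\pi\xi y),
\]
where $\tau_j=\tau+\pi j(q'\xi-p')=o(1/L)$. The pass has length $O(\rho)$ and contains $|y|\le c\rho$.

Let $I_j$ be the integral of $u^0(\theta+\omega t)e^{i\nu t}$ over this pass. With $s_1=(-1)^{jq'}$ and $s_2=(-1)^{jp'}$, its phase is
\[
\nu(t_j+y)-s_1k_1\sin(\pi y)-s_2k_2\sin(\tau_j+\pi\xi y).
\]
The third derivative is $\pi^3L^3(s_2\xi^3-s_1\xi+o(1))$, and $\xi\ne1$. Hence $|I_j|\le C/L$, uniformly in $\nu$. Define $Z_\ell$ by linear interpolation of the values $Z_\ell(j/L)=I_0+\dots+I_{j-1}$. Then (a) holds. The rest of the contribution of $u^0$ vanishes at each $j/L$ and has total variation $O(\rho)$ between consecutive such points. Its squared $2$-variation is therefore $O(\rho^2L\log L)$, which completes the proof of (c).

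To prove (b), fix $\ell$. If $s_1\ne s_2$, the first derivative of the phase has order $L^3$, and $I_j=O(L^{-3})$. Suppose that $s_1=s_2=\varsigma$. The second derivative is $o(L^2)$ at $y=0$. So its modulus is at least $cRL^2$ where $|y|\ge R/L$, $R\ge1$, and this region contributes $O(R^{-1/2}/L)$. On $|y|\le R/L$ we use Taylor's formula and the boundedness of $k\cdot\omega$. Letting $L\to\infty$ and then $R\to\infty$, we get, uniformly in $j$,
\begin{align*}
I_j&=L^{-1}e^{i(\nu t_j-\varsigma k_2\tau_j)}(g+o(1)),\\
g&=\int_{-\infty}^\infty e^{i\pi^3(\xi^3-\xi)w^3/6}dw>0 .
\end{align*}
Now
\[
k_2\tau_j=k_2\tau+jq'\,k\cdot\omega-\pi j(k_1q'+k_2p').
\]
So when $j$ increases by two, the phase $\nu t_j-\varsigma k_2\tau_j$ increases modulo $2\pi$ by
\[
2q'(\nu-\varsigma k\cdot\omega)=2q'(\nu-\varsigma\epsilon)+o(1/L).
\]
We sum over even and odd $j$ separately as geometric series. By the selection of $L$, along a diagonal subsequence $Z_\ell(s)\to\kappa_\ell s$ for every $\ell$.

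For even $j$ we have $\varsigma=1$. Since $r_0^+=0$, the even passes contribute to $\kappa_0$ a number $\kappa'$ of modulus $g/2$. Let $\kappa''$ be the contribution of the odd passes. As $p'$ and $q'$ are coprime, the odd passes matter only when both are odd. Changing $\ell$ from $0$ to $e_1=(1,0,\dots,0)$ multiplies the leading term of $I_j$ by $e^{i\pi t_0}(-1)^{jq'}$. Therefore $|\kappa_0|=|\kappa'+\kappa''|$ and $|\kappa_{e_1}|=|\kappa'-\kappa''|$. These cannot both vanish, so (b) holds.

In both cases, Lemma \ref{L2} gives (\ref{fail}). Together with the results for higher rank and for resonant plants, this proves the second main result.

\begin{theorem}\label{T2}
Consider an admissible observer, and suppose that one of the following holds:
\begin{enumerate}
\item $\mathrm{rank}\,R_c\ge2$;
\item $\mathrm{rank}\,R_c=1$, $\Delta>0$ and $\epsilon\in\Lambda$;
\item $\mathrm{rank}\,R_c=1$, $\Delta>0$ and the observer frequencies are not commensurate.
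\end{enumerate}
Then $\dis(N)=2$ and $\err(N)\ge1$ for every $N$.
\end{theorem}

Theorems \ref{T1} and \ref{T2} cover all admissible observers except those with rank one coupling and $\Delta=0$, for which $\err=0$. If $\epsilon\ne0$, a single mode with $\omega_1>|\epsilon|$ is nonresonant. If $\epsilon=0$, every observer is resonant. The design problem therefore has the following solution.

\begin{corollary}
An admissible observer with $\err(N)\to0$ exists if and only if $r_p=0$ or $C_pr_p\ne0$. When one exists, a single mode is sufficient.
\end{corollary}

\begin{remark}
The third part of Theorem \ref{T2} has a simple explanation. A process exchanging about $k$ photons between two incommensurate modes can be tuned to within $O(1/k)$ of any $\epsilon$, for infinitely many $k$. Its rate is typically of the same order. At the turning points of the two Bessel functions, however, the rate has order $k^{-2/3}$ and dominates the detuning.
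\end{remark}

\begin{remark}
If $\epsilon\notin\Lambda$, then $\sigma_3$ is a function of $K_0$. It is thus a completely robust symmetry in the sense of \cite{FLV24,BFL26}, and $\dis(0)$ is its wandering range in operator norm. For incommensurate frequencies, $\dis(0)=2$ for every $\Delta>0$. So the spectral gap assumed in \cite[Theorem 3.1]{BFL26} cannot be replaced by a Diophantine condition on $(\epsilon,\omega)$.
\end{remark}

\section{Illustrative Example}
We begin with the observer in the example of \cite{P14b}, for which $C_p=[1~0~0]$, $R_o=I$, $\beta=[-1~0]^T$ and $C_o=[1~0]$. Give the plant a field $r_p=(r_1,r_2,r_3)^T$ with $(r_2,r_3)\ne0$. Then $\omega_1=2$ and $\epsilon=2r_1$. The error has order $N^{-1/4}$ if $r_1\notin\Z$, and is at least one if $r_1\in\Z$. The nominal plant $r_p=0$ therefore sits on a resonance, and an arbitrarily small transverse field raises its worst case error from zero to at least one. With the bias $r_1=\frac12$, the error tends to zero for every transverse field.

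Now keep $r_1=\frac12$ and add a second mode. For $\xi>0$, $\xi\ne1$, let
\begin{gather*}
R_o=\mathrm{diag}(1,1,\xi,\xi),\qquad C_o=[1~0~0~0],\\
\beta=[-1~~0~-1~~0]^T .
\end{gather*}
If $\xi=a/b$ in lowest terms, then $\Lambda=(2/b)\Z$, which contains $\epsilon=1$ exactly when $b$ is even. Hence the error has order $N^{-1/8}$ when $\xi$ is rational with odd denominator. For every other $\xi$, it is at least one.

Finally, the bound $\err\ge1$ in Theorem \ref{T2} is attained. Take $n=1$, $R_o=I$, $r_p=0$, $C_p=[1~0~0]$, $R_c=g[I~~0]^T$ and $C_o=[-1/g~~0]$, with $g$ transcendental. This gives the Jaynes--Cummings Hamiltonian
\[
\cH_a=2a_1^*a_1+2g(\sigma_+a_1^*+\sigma_-a_1).
\]
Its eigenvalues are $0$ and $2j-1\pm\sqrt{1+4g^2j}$ for $j\ge1$. They are distinct, since a coincidence would make $g$ algebraic. Each eigenvector is $|+,0\rangle$ or a combination of $|+,j\rangle$ and $|-,j-1\rangle$, so $\sigma_1$ has expectation zero in it. Thus $\bar z=0$ and $\err(N)=1$ for all $N$.

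\section{Conclusions}
We have determined which admissible direct coupling observers recover the initial spin component of a precessing qubit, uniformly over states of high photon number. Unless that component is conserved, the coupling must have rank one, the frequencies must be commensurate, and the plant must be nonresonant. The error then has exact order $N^{-1/(4n)}$, so that additional modes slow its decay. The negative results are worst case statements. They do not determine the error of an incommensurate observer in a thermal state, and we leave that question open.

\end{document}
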